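# On the efficiency of internode distance in rapid radiations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study species tree estimation from unrooted gene tree topologies under the multispecies coalescent. The internode distance between two species can have a large variance, because a random number of other lineages attach to the path between them. We ask whether these lineages can also make internode distance more informative than quartet frequencies, and we show that they can. In a sufficiently rapid radiation of $n$ species with shortest branch $f$, NJst needs on the order of $f^{-2}/\log n$ genes, whereas every method based on quartet frequencies needs on the order of $f^{-2}\log n$. The relative efficiency of the two summaries is asymptotic to $\frac{72}{595}\log^2 n$. On a suitable caterpillar, NJst improves on ASTRAL by a factor of order at least $\sqrt n/\log n$. Finally, truncating graph distances at $3$ lowers the requirement in a rapid radiation to order $f^{-2}(\log n)/n$, which is optimal among all methods.

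## 1 Introduction

When speciation events follow one another quickly, incomplete lineage sorting causes most gene trees to disagree with the species tree. The standard model for this effect is the multispecies coalescent (MSC) [12]. Two summaries of a collection of gene trees are in wide use. ASTRAL [11] relies on the frequencies of quartet topologies. NJst [9] and ASTRID [18] rely on internode distances, which are graph distances averaged over genes. Both summaries lead to consistent estimators [3, 8, 11].

Published results on the number of genes required favor quartets. With $n$ species and shortest branch length $f$, ASTRAL succeeds with $O(f^{-2}\log n)$ genes, and it needs that many on some trees [16]. Roch [14] showed that the variance of internode distance can be of order $n$ per gene. He suggested that methods using only short distances might still match ASTRAL, and he pointed out that correlations between distances might produce cancellations. Simulations on eight species favor one method or the other, depending on the tree [16]. We know of no theorem giving internode distance an advantage.

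The variance in [14] is created by lineages of other species that coalesce with the path between two given leaves. The topology of a quartet ignores all lineages but its own four. This prompts our question: *are the extra lineages only a source of noise, or do they let internode distance achieve something that no quartet method can?*

We show that in a rapid radiation they amplify the signal of every branch, while nearly all of their noise cancels. As a result, the number of genes needed by NJst *decreases* with the number of species. We also compute the exact asymptotic efficiency of both summaries, and we find a variant of internode distance that attains the optimal rate.

Section 2 contains the definitions and statements. Section 3 discusses their interpretation and limits, and Section 4 gives the proofs.

## 2 Definitions and results

Throughout, $c$ and $C$ denote positive absolute constants whose values may change. We take $\varepsilon\in(0,1)$ and write $H_n=\sum_{j\le n}1/j$.

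**Rapid radiations under the multispecies coalescent.** A species tree $(\mathcal S,\Gamma)$ is a rooted binary tree on $n\ge4$ species, with branch lengths $\Gamma_e$ in coalescent units. Its unrooted topology is $\mathcal S_{\mathrm u}$, and $x\wedge y$ is the most recent common ancestor of $x$ and $y$ in $\mathcal S$.

One lineage starts at each leaf and moves toward the root. Any two lineages in the same branch coalesce at rate $1$, and the process continues above the root until one lineage remains. We observe, without error, the unrooted topologies $\mathcal T_1,\dots,\mathcal T_m$ of $m$ independent gene trees.

Pendant branch lengths play no role. Let $f$ be the length of the shortest internal branch of $\mathcal S$. Let $\tau\ge f$ be the largest distance from the root to an internal vertex. Thus $\tau$ is the duration of the radiation.

**Internode distance and other summaries.** Let $d^{\mathcal T}(x,y)$ be the graph distance in $\mathcal T$. The internode distance is
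$$\hat\delta^m_{\mathrm{int}}(x,y)=\frac1m\sum_{j=1}^m d^{\mathcal T_j}(x,y),$$
and NJst applies Neighbor-Joining (NJ) to it. By ASTRAL we mean the exact version, which maximizes the total number of quartet topologies shared with the gene trees.

An *array* is a real function on unordered pairs of distinct species. To *shift* an array is to add to it one of the form $s(x)+s(y)$. The output of NJ is invariant under shifts [10, Lemma 4].

A *metrization* $\varphi$ assigns a rational array to every unrooted binary topology, in a way that commutes with relabeling the species. We use three metrizations:

- the graph distance $d$;
- the truncated distance $d_3=\min\{d,3\}$;
- the quartet distance $q$, where $q(x,y)$ counts the displayed quartets of the form $xw|yz$ (see [13]).

A *$\varphi$-method* is a shift-invariant function of the average of $\varphi$ over the genes. A *quartet method* is an arbitrary function of the table of all $3\binom n4$ quartet frequencies. Both may be randomized. NJst is a $d$-method, and ASTRAL is a quartet method.

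**Main results.** Our first three results are non-asymptotic.

**Theorem 1 (NJst in a rapid radiation).** *If $\tau\le n^{-1/2}$ and*
$$m\ge C\,\frac{\log(n/\varepsilon)}{f^2\log^2n},$$
*then NJst returns $\mathcal S_{\mathrm u}$ with probability at least $1-\varepsilon$.*

**Theorem 2 (A polynomial advantage over ASTRAL).** *Let $n\ge C$ and $f\le n^{-7/4}$. Let $\mathcal S$ be the rooted caterpillar whose lowest internal branch has length $f$ and whose other internal branches have length $n^{-3/2}$. Then NJst returns $\mathcal S_{\mathrm u}$ with probability at least $1-\varepsilon$ whenever*
$$m\ge C\,\frac{\log(n/\varepsilon)}{f^2\sqrt n}.$$
*ASTRAL fails with probability at least $1/3$ whenever $C\le m\le c/f^2$.*

**Theorem 3 (Truncated internode distance).** *If $n\tau^2\le cf$ and*
$$m\ge C\,\frac{\log(n/\varepsilon)}{f^2\,n},$$
*then NJ applied to the average of $d_3$ returns $\mathcal S_{\mathrm u}$ with probability at least $1-\varepsilon$.*

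We next compare the summaries themselves, regardless of the algorithm applied to them. Let $\mathbf P_0$ be the law of the gene tree when all internal branches have length zero, that is, under Kingman's coalescent. Let $\mathbf P_{xy}$ be its law when $x$ and $y$ are joined first and the remaining $n-1$ lineages follow Kingman's coalescent. For distinct species $x,y,w,z$, set
$$Z_\varphi=\tfrac12\big[\varphi(x,w)+\varphi(y,z)-\varphi(x,y)-\varphi(w,z)\big].$$
The *signal*, *noise* and *efficiency* of $\varphi$ are
$$\beta_\varphi=\mathbf E_{xy}[Z_\varphi],\qquad \sigma_\varphi^2=\mathbf E_0[Z_\varphi^2],\qquad I_\varphi=\beta_\varphi^2/\sigma_\varphi^2 .$$

In the *radiation limit*, $n$ and $\mathcal S$ are fixed, $\Gamma=f\gamma$ with $\gamma$ fixed, and $f\to0$, $m\to\infty$, $mf^2\to\mu\in[0,\infty)$. Let $\delta_\gamma$ be the tree metric of $(\mathcal S,\gamma)$. We call two observations *equivalent* if each can be turned into the other, with total variation error tending to zero, by a randomized map that does not depend on the species tree.

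**Theorem 4 (Exact efficiencies).** *Let $\varphi$ be a metrization with $\beta_\varphi>0$. In the radiation limit, the average of $\varphi$, modulo shifts, is equivalent to*
$$\sqrt{\mu I_\varphi}\;\delta_\gamma+\xi\quad\text{modulo shifts},\tag{1}$$
*where the entries of $\xi$ are independent standard Gaussians. The whole table of quartet frequencies is equivalent to (1) with $\varphi=q$. Moreover,*
$$I_q=\frac{25(n-1)(n-2)}{4(3n^2-7n+5)}<\frac{25}{12},$$
*and, as $n\to\infty$,*
$$I_d\sim\frac{30}{119}\log^2n,\qquad I_{d_3}\sim\frac{3n}8 .$$

So, in this limit, whatever a quartet method achieves with $m$ genes, some $d$-method achieves with $(I_q/I_d)\,m$ genes, simultaneously for all species trees. The saving is $I_d/I_q\sim\frac{72}{595}\log^2n$.

**Theorem 5 (Lower bounds).** *Let $I=I_q$ for quartet methods, $I=I_d$ for $d$-methods, and $I=\frac{\sinh\pi}{8\pi}\,n$ for arbitrary functions of $\mathcal T_1,\dots,\mathcal T_m$. Let $\eta\in(0,1)$, $n\ge n_0(\eta)$ and $f\le f_0(n,\eta)$. If*
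$$m\le(1-\eta)\frac{\log n}{I f^2},$$
*then every method in the class fails with probability at least $1-\eta$ on some species tree whose internal branches all have length $f$.*

The trees in Theorem 5 have $\tau\le nf$, so Theorems 1 and 3 apply to them when $f$ is small. On this class of trees, the number of genes required is therefore determined up to constants.

| Class of methods | Genes required | Attained by |
|---|---|---|
| quartet methods | $f^{-2}\log n$ | ASTRAL [16] |
| $d$-methods | $f^{-2}/\log n$ | NJst |
| all methods | $f^{-2}(\log n)/n$ | NJ on the average of $d_3$ |

## 3 Discussion

**Practical implications.** The advantage in Theorem 4 builds up slowly. The proof gives, for $n\geq5$,
$$I_d/I_q\ \ge\ \tfrac{18}{595}\big(2H_{n-1}-\tfrac{25}6\big)^2,$$
which exceeds $1.1$ at $n=100$ and $3.5$ at $n=1000$. In the simulations of [16] with eight species and all branches short, ASTRAL needed slightly fewer genes than NJst. Our results show that this ranking is reversed, in the worst case over topologies, for large and sufficiently rapid radiations.

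The branches must be very short, however. Theorems 4 and 5 let $f\to0$ at fixed $n$, and we do not quantify $f_0$. We make no claim that NJst is preferable on general species trees.

**The role of correlation.** In the radiation limit, the cancellation anticipated in [14] can be described completely. The errors in the internode distances consist of a shift, which NJ ignores, and uncorrelated noise of variance at most $238/(15m)$. Meanwhile the other lineages stretch every internal branch by the factor $\beta_d=2\log n+O(1)$. The limit (1) is the Gaussian error model that Gascuel and Steel [7] proposed for studying distance methods. Here it is derived from the coalescent.

**Short distances.** Theorem 3 supports the advice of [14] to concentrate on short distances, here measured in each gene tree. Take a balanced tree whose internal branches all have length $f=c/(n\log^2n)$. Then $O(f^{-1}\log^3(1/f))$ gene tree topologies suffice. This is close to the $\Omega(1/f)$ genes needed even when gene tree branch lengths are known [6]. We claim no consistency for the truncated distance outside the range of Theorem 3.

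**Gene tree estimation error.** We assume that the gene trees are correct. The gains come from coalescences that occur while many lineages remain. These produce short gene tree edges, which are the hardest to estimate from sequences.

## 4 Efficiency of internode distance

The argument has three main steps.

- Up to a shift, the graph distance between two leaves is determined by the depth of their common ancestor in the gene tree. In a rapid radiation this depth has bounded variance.
- On the rare event that two lineages coalesce below the root, many other lineages attach above their common ancestor. This amplifies the effect of a short branch on the mean.
- Near the star tree the model is symmetric in the species. Symmetry reduces each summary to the single number $I_\varphi$, which we then compute.

### Setting for analysis

We run the process on a common clock, so that a point at distance $s$ from the root is visited at time $\tau-s$. Pendant branches are adjusted so that all lineages start at time $0$. Let $N$ be the number of lineages reaching the root. Given the history below the root, these lineages form a Kingman tree with $N$ leaves, which we call the *top tree*.

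In the rooted gene tree, let $h(x)$ be the depth of leaf $x$, counted in edges. Let $h(x,y)$ be the maximum of $1/2$ and the depth of the most recent common ancestor of $x$ and $y$. Unrooting merges the two edges at the root, so
$$d(x,y)=h(x)+h(y)-2h(x,y).\tag{2}$$
This is the relation between NJst and the STAR method used in [3].

We use four standard facts. See [1, 17] for the first two.

**(F1)** In a Kingman tree with $k$ leaves, $h(x)$ is a sum of independent Bernoulli variables with means $2/j$, $2\le j\le k$. Its mean is $2(H_k-1)\le2\log k$.

**(F2)** Split $[0,1]$ at a uniform point, split each part in the same way, and so on. The tree induced on $k$ independent uniform points is the Kingman topology. As $k\to\infty$, the number of edges on a path between two given branch points, or from the root to one of them, increases to the corresponding number in the infinite splitting tree. Any $j$ points in the same interval stay together at the next split with probability $2/(j+1)$. In particular, in every Kingman tree,
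$$\mathbf P[h(x,y)\ge i]\le(2/3)^i\quad(i=1,2,\dots),\qquad \mathbf E[h(x,y)]\le 2+\tfrac12\cdot\tfrac13=\tfrac{13}6 .\tag{3}$$

**(F3)** Once the lineages of two given species share a branch, they coalesce at rate $1$ whatever the other lineages do. Conditioning on the time of their coalescence therefore suppresses that transition beforehand, forces it at that time, and leaves all other rates unchanged. Conditioning on no coalescence before a given time simply suppresses the transition until then.

**(F4)** Let $J_t$ be the number of ancestors of $j$ given lineages after time $t$. Then $\mathbf E[1/J_t]\le1/j+t/2$. Indeed, $1/J$ increases by $1/(J(J-1))$ at rate at most $\binom J2$. The bound persists when some transitions are suppressed.

Our upper bounds rest on the following criterion.

**Lemma 1 (Criterion for NJ).** *Let $A$ be a function on the internal vertices of $\mathcal S$ such that $A(u)-A(v)\ge\lambda>0$ whenever $u$ is a child of $v$. Suppose an array $b$ satisfies $|b(x,y)-A(x\wedge y)|<\lambda/4$ for all $x\neq y$. Then NJ returns $\mathcal S_{\mathrm u}$ on any shift of any positive multiple of $-b$.*

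*Proof.* The array $-2A(x\wedge y)$ is a shift of a tree metric on $\mathcal S_{\mathrm u}$ whose edges all have length at least $\lambda$. The array $-2b$ differs from it by less than $\lambda/2$ in every entry. By Atteson's theorem [4], NJ is correct when all errors are smaller than half the shortest edge. Finally, NJ is invariant under shifts and positive scaling. ∎

### Proof of Theorem 1

We first bound the signal from below. The exchangeability argument comes from the consistency proofs in [2, 3, 8]. What we add is the factor $\log n$.

**Lemma 2 (Amplified signal).** *The mean $\mathbf E[h(x,y)]$ depends only on $x\wedge y$; call it $A(x\wedge y)$. If $\tau\le n^{-1/2}$ and $e$ is an internal branch from $u$ to its parent $v$, then*
$$A(u)-A(v)\ge c\,\Gamma_e\log n .$$

*Proof.* Condition on the history below an internal vertex $v$. The lineages arriving at $v$ are exchangeable in the rest of the process. Hence $h(x,y)$ has the same conditional law for all pairs $x,y$ carried by distinct lineages at $v$. This proves the first claim.

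Now choose $x,y,w$ with $x\wedge y=u$ and $x\wedge w=v$. Let $\mathcal M$ be the event that $x$ and $y$ coalesce in $e$. Outside $\mathcal M$ the three lineages are distinct at $v$, so exchangeability gives
$$A(u)-A(v)=(1-e^{-\Gamma_e})\;\mathbf E\big[h(x,y)-h(x,w)\,\big|\,\mathcal M\big].\tag{4}$$
The first factor is at least $\Gamma_e/2$. On $\mathcal M$ we have $h(x,y)-h(x,w)\ge1/2$, which proves the lemma for bounded $n$.

For large $n$, let $\mathcal D$ be the event that $x$ and $w$ do not coalesce below the root. Then $\mathbf P[\mathcal D\mid\mathcal M]\ge e^{-\tau}$. One forced coalescence at most doubles the reciprocal of the number of lineages. So (F3) and (F4) give
$$\mathbf E[1/N\mid\mathcal M]\le 2/n+\tau\le2n^{-1/2}.$$
By Markov's inequality,
$$\mathbf P\big[\mathcal D,\ N\ge n^{1/4}\,\big|\,\mathcal M\big]\ge e^{-1/2}-2n^{-1/4}.$$

On $\mathcal M\cap\mathcal D$, the value $h(x,y)$ is at least the depth of a given leaf of the top tree, while $h(x,w)$ is computed within the top tree. By (F1) and (3), the conditional mean of their difference, given the history below the root, is at least $2H_N-25/6$. This is at least $\frac12\log n-25/6$ when $N\ge n^{1/4}$. Substituting in (4) finishes the proof. ∎

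Next we show that the noise does not grow with $n$. Let $\hat h(x,y)$ be the average of $h(x,y)$ over the $m$ rooted gene trees.

**Lemma 3 (Bounded noise).** *If $\tau\le n^{-1/2}$ and $0<t\le n^{-1/4}$, then*
$$\mathbf P\big[|\hat h(x,y)-A(x\wedge y)|\ge t\big]\le2e^{-cmt^2}.$$

*Proof.* Let $\mathcal B$ be the event that $x$ and $y$ coalesce below the root, so that $\mathbf P[\mathcal B]\le\tau$. Conditionally on its complement, $h(x,y)$ obeys (3).

On $\mathcal B$, follow the merged lineage from the time of the merger up to the root. At time $s$ after the merger, let $K_s$ be the number of lineages in its branch. Let $D_s$ count the coalescences it has taken part in since the merger. Let $D'_s\le n$ count all coalescences that have occurred in its current branch during that period.

Fix $\theta,\kappa>0$ and put $\rho=e^\theta-1$. When $K_s=k$, the drift of $\exp(\theta D_s-\kappa D'_s)$, divided by its current value, is
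$$e^{-\kappa}\Big[(k-1)\rho-\tbinom k2(e^\kappa-1)\Big]\le e^{-\kappa}\Big[(k-1)\rho-\tfrac\kappa2(k-1)^2\Big]\le\frac{\rho^2}{2\kappa}.$$
The final value $D$ of $D_s$ therefore satisfies
$$\mathbf E[e^{\theta D}\mid\mathcal B]\le\exp\Big(\kappa n+\frac{\tau\rho^2}{2\kappa}\Big)=\exp\big(\rho\sqrt{2n\tau}\big),$$
where we chose $\kappa=\rho\sqrt{\tau/(2n)}$.

The depth of the common ancestor of $x$ and $y$ is $D$ plus the depth of a leaf of the top tree. Put $\Lambda=\sqrt{2n\tau}+2\log n$, so that $1\le\Lambda\le Cn^{1/4}$. Taking $\theta=1/\Lambda$ and using (F1), we get $\mathbf E[e^{h(x,y)/\Lambda}\mid\mathcal B]\le e^3$. Since $\tau\Lambda^2\le C$, for every integer $p\ge2$,
$$\mathbf E[h(x,y)^p]\le p!\,\big(C^p+e^3\tau\Lambda^p\big)\le C\,p!\,(Cn^{1/4})^{p-2}.$$
Bernstein's inequality now bounds the probability in the statement by $2\exp\big(-cmt^2/(1+n^{1/4}t)\big)$. ∎

By (2), the internode distance is a shift of $-2\hat h$. Lemma 2 allows us to take $\lambda=cf\log n$ in Lemma 1, and $\lambda\le n^{-1/4}$ if $c$ is small. Lemma 3 with $t=\lambda/4$ and a union bound over pairs show that NJst fails with probability at most $n^2\exp(-cmf^2\log^2n)$. This proves Theorem 1.

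### Proof of Theorem 2

The caterpillar has $\tau\le n^{-1/2}$. Let $((x,y),w)$ be its clade of size three.

**Lemma 4 (Amplification along the backbone).** *On this caterpillar, $A(u)-A(v)\ge cfn^{1/4}$ for every internal vertex $u$ with parent $v$.*

*Proof.* For the branches of length $n^{-3/2}\ge fn^{1/4}$, use Lemma 2. For the lowest branch use (4), and condition on $\mathcal M\cap\mathcal D$ as in (F3). On this event, $h(x,y)-h(x,w)$ is at least the number of coalescences of the lineage of $x$ between $v=x\wedge w$ and the root.

Consider any time at least $n^{-3/4}$ after $v$ and before the root. During the preceding $n^{-3/4}$ time units, at least $\lfloor n^{3/4}\rfloor$ lineages entered the backbone from pendant branches. By (F4) and Jensen's inequality, the number $J$ of their current ancestors has conditional mean at least $n^{3/4}/3$. The lineage of $x$ coalesces at rate at least $J-2$. Its expected number of coalescences is therefore at least
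$$\big((n-3)n^{-3/2}-n^{-3/4}\big)\big(n^{3/4}/3-2\big)\ge cn^{1/4}.$$
Since $\mathbf P[\mathcal D\mid\mathcal M]\ge e^{-\tau}$, the claim follows. ∎

Lemmas 1 and 3 with $\lambda=cfn^{1/4}$ give the statement about NJst. For ASTRAL we use the Berry–Esseen theorem, as in [16]. Write
$$Z_0=\mathbf 1\{xy|wz\}-\mathbf 1\{xw|yz\},\tag{5}$$
where the indicators refer to the quartet displayed by the gene tree.

**Lemma 5 (No amplification for ASTRAL).** *Suppose that $\tau\le1/100$ and that $\mathcal S$ has a clade $((x,y),w)$ in which the branch above $x\wedge y$ has length $f$. If $C\le m\le c/f^2$, then ASTRAL fails with probability at least $1/3$.*

*Proof.* Let $\bar Z$ be the average of $Z_0$ over the $n-3$ choices of $z$. Exchanging $y$ and $w$ in $\mathcal S_{\mathrm u}$ lowers the quartet score by $(n-3)\sum_j\bar Z(\mathcal T_j)$. So ASTRAL fails if this sum is negative. We have $|\bar Z|\le1$ and $\mathbf E[\bar Z]=1-e^{-f}\le f$.

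Fix $z\ne z'$. With probability at least $1-10\tau$, no two of $x,y,w,z,z'$ coalesce below the root, and then their unrooted topology is uniform. In a uniform topology, $z'$ attaches to the same arm of the tripod $x,y,w$ as $z$ with probability $3/5$, and to each other arm with probability $1/5$. The product of the two values of $Z_0$ then has mean $\frac23(\frac35-\frac15)=\frac4{15}$.

Unconditionally, this product has mean at least $\frac4{15}-13\tau$. Also $\mathbf E[Z_0^2]\ge2/3$. Hence $\mathbf{Var}[\bar Z]\ge\frac4{15}-13\tau-f^2\ge\frac18$. By the Berry–Esseen theorem, the sum is negative with probability at least $\Phi(-f\sqrt{8m})-C/\sqrt m$, where $\Phi$ is the standard normal distribution function. ∎

This completes the proof of Theorem 2.

### Proof of Theorem 3

Let $\chi(x,y)$ indicate that $x$ and $y$ form a cherry of the unrooted gene tree, so that $d_3=3-\chi$. Let $p_k$ be the probability that two given leaves form a cherry in an unrooted Kingman tree with $k\ge4$ leaves, and set $p_1=p_2=p_3=1$. For $k\ge4$ a leaf lies in at most one cherry, so $p_k\le3/k$ for all $k$. Let $r(x,y)$ be the distance from $x\wedge y$ to the root. Since $f\le\tau$, the hypothesis of the theorem implies $n\tau\le c$.

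**Lemma 6 (Cherry probabilities).** *If $n\tau\le1/(2e)$, then $\mathbf E[\chi]$ is a shift of an array whose entries are $(1+p_{n-1})\,r(x,y)+O(n\tau^2)$. Moreover $\mathbf E[\chi(x,y)]\le C/n$.*

*Proof.* The total coalescence rate is at most $n^2/2$. With $j=\lceil n/2\rceil\ge2$,
$$\mathbf P[N\le n/2]\le\frac{(n^2\tau/2)^j}{j!}\le(en\tau)^j\le (en\tau)^2\,2^{2-j}=O(\tau^2).$$
Outside this event, $N\ge3$ and $p_N\le6/n$.

Let $s_x$ indicate that the lineage of $x$ takes part in a coalescence below the root. Let $\mathcal C$ be the event that the first coalescence involving $x$ or $y$ occurs below the root and joins these two. When $N\ge3$, the conditional mean of $\chi(x,y)$ given the history below the root is $\mathbf 1_{\mathcal C}+(1-s_x)(1-s_y)p_N$. This gives the second claim, and also
$$\mathbf E[\chi(x,y)]=\big(\mathbf E[p_N]-\mathbf E[s_xp_N]-\mathbf E[s_yp_N]\big)+\mathbf P[\mathcal C]+\mathbf E[s_xs_yp_N]+O(\tau^2).$$
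The term in parentheses is a shift.

The lineages of $x$ and $y$ coalesce below the root with probability $1-e^{-r(x,y)}$. They do so after an earlier coalescence of one of them with probability at most $2n\tau^2$. Hence $\mathbf P[\mathcal C]=r(x,y)+O(n\tau^2)$.

Finally, $s_xs_yp_N=p_{n-1}\mathbf 1_{\mathcal C}$ except in two cases. Either two coalescences below the root involve the lineages of $x$ or $y$, or $\mathcal C$ occurs together with another coalescence below the root. Each case has probability $O(n^2\tau^2)$, and the discrepancy is at most $6/n$ unless $N\le n/2$. Thus $\mathbf E[s_xs_yp_N]=p_{n-1}\mathbf P[\mathcal C]+O(n\tau^2)$. ∎

If $n\tau^2\le cf$ with $c$ small, the error term in Lemma 6 is less than $f/8$. Since $\mathbf{Var}[\chi(x,y)]\le C/n$ and $f\le1/n$, Bernstein's inequality shows that the average of $\chi(x,y)$ deviates from its mean by $f/8$ or more with probability at most $2\exp(-cmnf^2)$. A union bound and Lemma 1, with $A(x\wedge y)=(1+p_{n-1})r(x,y)$ and $\lambda=f$, prove Theorem 3.

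### Proof of Theorem 4

Let $\mathcal H$ be the space of functions on unrooted binary topologies that have mean zero under $\mathbf P_0$, with inner product $\mathbf E_0[gg']$. Put $\ell_{xy}=\mathbf P_{xy}/\mathbf P_0-1\in\mathcal H$. For an array $b$, put $\ell_b=\sum_{\{x,y\}}b(x,y)\ell_{xy}$. Let $r_\gamma=r/f$, so that $\delta_\gamma$ is a shift of $-2r_\gamma$.

In the radiation limit, the only coalescence below the root joins $x$ and $y$ with probability $fr_\gamma(x,y)+O(f^2)$. There are two or more such coalescences with probability $O(f^2)$. The gene tree law is therefore
$$\mathbf P_0\cdot\big(1+f\ell_{r_\gamma}+O(f^2)\big),\tag{6}$$
where the implied constants may depend on $n$ and $\gamma$.

To cover arbitrary functions of a summary, we need a Gaussian limit in total variation. We obtain it by smoothing lattice counts with uniform noise, a standard device (see [5]).

**Lemma 7 (Gaussian limit).** *Let $W\subseteq\mathcal H$ be spanned by rational-valued functions, and let $\Pi_W$ be the orthogonal projection onto $W$. In the radiation limit, the statistic $\big(\sum_jg(\mathcal T_j)\big)_{g\in W}$ is equivalent to $\sqrt\mu\,\Pi_W\ell_{r_\gamma}+\xi_W$, where $\xi_W$ is a standard Gaussian vector in $W$.*

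*Proof.* Let $K$ be the vector of counts of the topologies. Let $\mathcal L$ be the lattice of integer vectors with sum zero, and let $\mathcal L_0$ consist of those $k\in\mathcal L$ with $\sum_Tk(T)g(T)=0$ for all $g\in W$. The quotient $\mathcal L/\mathcal L_0$ is torsion-free, so a basis of $\mathcal L_0$ extends to a basis of $\mathcal L$. Let $U$ be independent of $K$, with independent uniform $[0,1)$ coordinates in this basis. Define $Y\in\mathcal H$ by requiring that its inner product with each $g\in\mathcal H$ be
$$m^{-1/2}\sum_T(K+U)(T)\,g(T).$$

The law $\mathbf P_0$ has full support. By (6), the local limit theorem for the multinomial distribution and Scheffé's lemma, $Y$ converges in total variation to $\sqrt\mu\,\ell_{r_\gamma}+\xi_{\mathcal H}$.

The projection $\Pi_WY$ is a function of the statistic and $U$. Conversely, rationality implies that $\Pi_WY$ determines $K+U$ modulo the real span of $\mathcal L_0$. Subtract a fixed integer vector with sum $m$, and take integer parts of the coordinates along the remaining basis vectors. This recovers $K$ modulo $\mathcal L_0$, which is the statistic. ∎

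Give arrays the inner product $\langle a,b\rangle=\sum_{\{x,y\}}a(x,y)b(x,y)$, with standard basis $e_{xy}$. The orthogonal complement of the shifts is the space $V$ of arrays with zero row sums. It contains
$$a_0=e_{xw}+e_{yz}-e_{xy}-e_{wz},$$
and $Z_\varphi=\frac12\langle a_0,\varphi\rangle$. Under permutations of the species, the space of arrays is the sum of three distinct absolutely irreducible representations, indexed by $(n)$, $(n-1,1)$ and $(n-2,2)$ [15]. The last of these is $V$.

**Lemma 8 (Reduction by symmetry).** *For $a,a'\in V$ and any array $b$,*
$$\mathbf E_0\big[\langle a,\varphi\rangle\langle a',\varphi\rangle\big]=\sigma_\varphi^2\langle a,a'\rangle,\qquad \mathbf E_0\big[\langle a,\varphi\rangle\,\ell_b\big]=-2\beta_\varphi\langle a,b\rangle .$$

*Proof.* Both left sides are permutation-invariant bilinear forms. By Schur's lemma, each is a multiple of the inner product. Evaluating at $a=a'=a_0$ and $b=e_{xy}$ gives the constants. ∎

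Let $W_\varphi=\{\langle a,\varphi\rangle:a\in V\}$. This is a subspace of $\mathcal H$, because $\mathbf E_0[\varphi]$ is a constant array. Its statistic in Lemma 7 is the average of $\varphi$ modulo shifts. By Lemma 8, the map $a\mapsto\langle a,\varphi\rangle/\sigma_\varphi$ is an isometry from $V$ onto $W_\varphi$. Under it, $\Pi_{W_\varphi}\ell_{r_\gamma}$ corresponds to the projection of $(\beta_\varphi/\sigma_\varphi)\delta_\gamma$ onto $V$. This proves (1).

We turn to quartets. The table of quartet frequencies is the statistic of the space $W_{\mathrm{all}}$ spanned by all functions of the form (5).

**Lemma 9 (Efficiency of quartets).** *For every array $b$, the projection of $\ell_b$ onto $W_{\mathrm{all}}$ lies in $W_q$. Moreover $I_q$ has the value stated in Theorem 4.*

*Proof.* Under $\mathbf P_{xy}$, the topology of any quartet not containing both $x$ and $y$ is uniform. Hence $q(x,y)=0$ and
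$$\mathbf E_{xy}[q(x,w)]=\mathbf E_{xy}[q(y,z)]=n-3+\tfrac23\tbinom{n-3}2,\qquad \mathbf E_{xy}[q(w,z)]=\tfrac23\Big(\tbinom{n-2}2-1\Big).$$
This gives $\beta_q=(n-1)(n-2)/6>0$. In particular, $W_q\subseteq W_{\mathrm{all}}$ is a copy of the representation $(n-2,2)$.

For a fixed set of four species, the functions (5) span the representation $(2,2)$ of $S_4$. So $W_{\mathrm{all}}$ is a quotient of the representation of $S_n$ induced from $(2,2)\otimes\mathrm{trivial}$ on $S_4\times S_{n-4}$. By Pieri's rule [15], the induced representation is the sum of $(n-2,2)$, $(n-3,2,1)$ and $(n-4,2,2)$, omitting those that are not partitions. It contains $(n-2,2)$ once, and it contains neither $(n)$ nor $(n-1,1)$. The map $b\mapsto\Pi_{W_{\mathrm{all}}}\ell_b$ is equivariant, so its image lies in $W_q$.

Now write the projection of $Z_0$ onto $W_q$ as $\langle a,q\rangle$ with $a\in V$. The first claim and Lemma 8 give $\mathbf E_0[Z_0\ell_b]=-2\beta_q\langle a,b\rangle$. Evaluating $Z_0$ directly under each law with one pair joined first gives $\mathbf E_0[Z_0\ell_b]=-\langle a_0,b\rangle$. Therefore $a=a_0/(2\beta_q)$, and Lemma 8 yields
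$$\mathbf E_0[Z_0Z_q]=\sigma_q^2/\beta_q=\beta_q/I_q .\tag{7}$$

Each quartet appearing in $Z_q$ involves at most two species other than $x,y,w,z$. A Kingman tree restricted to a subset of its leaves is again a Kingman tree. Hence the left side of (7) is a polynomial in $n$ of degree at most two, and it suffices to compute it for $n=4,5,6$.

By [13, Theorem 2], $q$ is a tree metric on the gene tree, up to an additive constant. An internal edge has length $(n_1n_2+n_3n_4)/2$, where $n_1,n_2$ and $n_3,n_4$ are the sizes of the subtrees at its two ends. Thus $Z_q=L_qZ_0$, where $L_q$ is the length of the middle path of the quartet $x,y,w,z$. By symmetry, $\mathbf E_0[Z_0Z_q]=\frac23\mathbf E_0[L_q]$.

- For $n=4$, we have $L_q=1$.
- For $n=5$, both internal edges have length $3/2$, and each lies on the middle path of three of the five quartets. So $\mathbf E_0[L_q]=9/5$.
- For $n=6$, the caterpillar shape has probability $4/5$. Its internal edges have length $2$ and lie on the middle paths of $6$, $9$ and $6$ quartets. The other shape has three internal edges of length $5/2$, each on the middle paths of $6$ quartets. So $\mathbf E_0[L_q]=\frac45\cdot\frac{42}{15}+\frac15\cdot\frac{45}{15}=\frac{71}{25}$.

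Interpolation gives $\mathbf E_0[L_q]=(3n^2-7n+5)/25$, and (7) gives $I_q$. ∎

By Lemmas 7 and 9, the Gaussian limit for $W_{\mathrm{all}}$ consists of the limit for $W_q$ and an independent centered Gaussian vector. The latter does not depend on the species tree, so the two limits are equivalent. It remains to compute the other two efficiencies.

**Lemma 10 (Efficiency of internode distance).** *We have $2H_{n-1}-25/6\le\beta_d\le2H_{n-1}$, and $\sigma_d^2$ increases to $238/15$ as $n\to\infty$.*

*Proof.* Under $\mathbf P_{xy}$, contract the cherry $\{x,y\}$ to a leaf $*$. In the resulting Kingman tree on $n-1$ leaves,
$$Z_d=\tfrac12\big[d(*,w)+d(*,z)-d(w,z)\big].$$
So $\beta_d$ is half the mean distance between two leaves of that tree. The bounds follow from (2), (F1) and (3).

Under $\mathbf P_0$ we have $Z_d=LZ_0$, where $L$ is the number of edges on the middle path of the quartet. So $\sigma_d^2=\frac23\mathbf E_0[L^2]$. In the coupling (F2), $L$ increases to a limit that we now identify. Let $G,G'$ be independent with $\mathbf P[G=i]=\mathbf P[G'=i]=\frac13(\frac23)^{i-1}$ for $i\ge1$. They have mean $3$ and variance $6$.

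With probability $2/3$, the four leaves form a rooted caterpillar. The middle path then follows a pair of points until they separate, so the limit has the law of $G$. Its second moment is $15$.

With probability $1/3$, the four leaves form a balanced tree, and the limit has the law of $G+G'-R$. Here $R$ indicates that their common ancestor is the root, which is suppressed by unrooting. The variable $R$ is independent of $G,G'$ and has mean $3/5$. The second moment is $12+\frac6{25}+(\frac{27}5)^2=\frac{207}5$.

By monotone convergence, $\mathbf E_0[L^2]$ increases to $\frac23\cdot15+\frac13\cdot\frac{207}5=\frac{119}5$. ∎

Hence $I_d\sim\frac{15}{238}\cdot4\log^2n=\frac{30}{119}\log^2n$. Finally,
$$Z_{d_3}=\tfrac12\big[\chi(x,y)+\chi(w,z)-\chi(x,w)-\chi(y,z)\big].$$
A leaf lies in at most one cherry. By symmetry, when $\{x,y\}$ is a cherry, $\{w,z\}$ is one with probability at most $1/(n-3)$. So $\beta_{d_3}=\frac12+O(1/n)$ and $\sigma^2_{d_3}=p_n(1+O(1/n))$. A rooted Kingman tree has $n/3$ cherries on average [17], and unrooting adds at most one. Thus $p_n\sim2/(3n)$ and $I_{d_3}\sim3n/8$. This completes the proof of Theorem 4.

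### Proof of Theorem 5

We first bound the information that an entire topology carries about one early coalescence.

**Lemma 11 (Information in a topology).** *For distinct $x,y,w$,*
$$\mathbf E_0\big[(\ell_{xy}-\ell_{xw})^2\big]\le n\,\frac{\sinh\pi}{\pi}.$$

*Proof.* The laws $\mathbf P_{xy}$ and $\mathbf P_{xw}$ have disjoint supports, so the left side is $2\,\mathbf E_0[(\mathbf P_{xy}/\mathbf P_0)^2]$. By Jensen's inequality, it can only increase if we use rooted topologies instead.

A rooted labeled topology has Kingman probability $\frac{2^{n-1}}{n!}\prod_v(k_v-1)^{-1}$, where $k_v$ is the number of leaves below the internal vertex $v$ [17]. If $\{x,y\}$ is a cherry, the likelihood ratio is therefore
$$\frac n2\prod_v\frac{k'_v}{k'_v-1}.$$
Here the cherry has been contracted to a leaf, $v$ ranges over the proper ancestors of that leaf, and $k'_v$ counts leaves in the contracted tree.

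Let $R_k$ be the mean of this product for a given leaf of a Kingman tree with $k$ leaves, with $R_1=1$. The second moment of the likelihood ratio under $\mathbf P_0$ equals its mean under $\mathbf P_{xy}$, which is $\frac n2R_{n-1}$.

The subtree of the root containing the given leaf has $j$ leaves with probability $2j/(k(k-1))$. Hence $(k-1)^2R_k=2\sum_{j<k}jR_j$. Subtracting consecutive equations gives $R_{k+1}=(1+k^{-2})R_k$. So $R_k\le\prod_{j\ge1}(1+j^{-2})=\sinh\pi/\pi$. ∎

As in [16], we use many small clades, but here no long branches separate them. Choose $k=\lfloor n/3\rfloor$ disjoint triples $\{x_i,y_i,w_i\}$. Fix a rooted binary tree whose leaves are these triples and the remaining species. Resolve each triple as $((x_i,y_i),w_i)$ or as $((x_i,w_i),y_i)$, and give every internal branch length $f$. This produces $2^k$ species trees with distinct unrooted topologies. We bound the success probability averaged over them.

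Fix $n$, and take any sequence of methods and sample sizes as in the theorem, with $f\to0$. Passing to a subsequence, we may assume that $mf^2\to\mu$ with $\mu I\le(1-\eta)\log n$, and that $m$ is either constant or tends to infinity. If $m$ is constant, all $2^k$ laws have the same limit, and the average success probability is at most $2^{-k}+o(1)$. Otherwise we may pass to the Gaussian limit, using Theorem 4 for the first two classes and Lemma 7 with $W=\mathcal H$ for the third.

Changing the resolution of triple $i$ changes $r_\gamma$ by $\pm(e_{x_iy_i}-e_{x_iw_i})$. Write $\pm v_i$ for the resulting change in the Gaussian mean.

- For the first two classes, reveal the whole array in (1), without reducing modulo shifts. This can only help. Then $v_i=2\sqrt{\mu I}\,(e_{x_iy_i}-e_{x_iw_i})$, once we represent $\delta_\gamma$ by its shift $-2r_\gamma$. These vectors are orthogonal, and $\|v_i\|^2=8\mu I$.
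- For the third class, $v_i=\sqrt\mu\,(\ell_{x_iy_i}-\ell_{x_iw_i})$. Exchanging $y_i$ and $w_i$ is an isometry of $\mathcal H$ that negates $v_i$ and fixes every other $v_j$. So these vectors are again orthogonal, and Lemma 11 gives $\|v_i\|^2\le8\mu I$.

In each case the problem splits into $k$ independent tests between two unit-variance Gaussians whose means differ by at most $\sqrt{8\mu I}$. The average success probability is thus at most
$$\Phi\big(\sqrt{2\mu I}\big)^k\le\Phi\big(\sqrt{2(1-\eta)\log n}\big)^{\lfloor n/3\rfloor}=\exp\big(-n^{\eta-o(1)}\big).$$
This is less than $\eta/2$ for $n\ge n_0(\eta)$. Since the sequence was arbitrary, the average success probability is below $\eta$ for all sufficiently small $f$, which proves Theorem 5.

## 5 Conclusion

The lineages responsible for the variance of internode distance also carry information. In a sufficiently rapid radiation, they make internode distance more efficient than the whole table of quartet frequencies by a factor of order $\log^2n$, and a truncated version attains the optimal rate.

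Two questions remain open. One is whether some metrization with efficiency of order $n$ is consistent on every species tree. The other is how much of the gain survives when gene trees are estimated from sequences.
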